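# How Far Can Overall AUPRC Stray from Subgroup AUPRC?

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the precision-recall curve (AUPRC) is often reported both for a population and for its subgroups. The overall value depends on comparisons between groups, which the subgroup values never see. We determine how much these comparisons can be worth. Let $m$ be the mean subgroup AUPRC, weighted by numbers of positives. For models calibrated in every group, we prove

$$m\le \mathrm{AUPRC}\le\inf_{0<\theta<\pi/2}\left\{2m\sin^2\theta+e^{-2\theta\tan\theta}\right\},$$

and show that both bounds are sharp for every $m$. Consequently, a calibrated model that wins in no group can beat a calibrated rival overall by up to a factor of $2$, or by up to $e^{-\pi/2}\approx0.208$, and by no more. Without calibration, the sharp multiplicative bound is $\mathrm{AUPRC}<4m$. Finally, we show that choosing the cross-group order that maximizes AUPRC is strongly NP-hard, although isotonic calibration solves the same problem for AUROC. We complement this with a polynomial-time approximation scheme.

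## 1 Introduction

McDermott et al. [1] compare AUPRC with the area under the ROC curve (AUROC) through *mistakes*: adjacent pairs of samples in which a negative outranks a positive. They argue that when one subpopulation is calibrated and has very low prevalence, the mistake most worth correcting for AUPRC lies inside the other subpopulation. They measure the consequences with per-group metrics.

A mistake can also involve two different groups. Correcting it raises the overall AUPRC and leaves every per-group ranking metric unchanged. It needs no retraining, since an increasing transformation of each group's scores is enough. This suggests the following question.

**Question 1.** *How much of the overall AUPRC is fixed by the subgroup AUPRCs, and how much can be earned from cross-group mistakes alone?*

For AUROC, essentially everything can be earned this way. A calibrated model can have AUROC $1/2$ in each group and AUROC close to $1$ overall (Section 3). AUPRC behaves differently.

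**1) For group-calibrated models, the overall AUPRC lies between the subgroup mean and an explicit function of that mean** (Theorem 1). We find the exact attainable region, including at every fixed prevalence. This gives the exact size of Simpson's paradox for such models (Corollary 1).

**2) For arbitrary models, the overall AUPRC is less than four times the subgroup mean** (Theorem 2). The constant is optimal, and the bound holds for any number of groups with any prevalences.

**3) Finding the best cross-group order is strongly NP-hard for AUPRC, but it can be approximated to any fixed accuracy** (Theorem 3).

## 2 Theoretical Analyses

Appendix A collects the notation. There are finitely many groups, $\mathsf a$ denotes group membership, and

$$m=\sum_k \Pr(\mathsf a=k\mid \mathsf y=1)\,\mathrm{AUPRC}_k .$$

Thus $m$ is the expected precision at a random positive, measured within that positive's own group. The overall AUPRC is the same expectation with precision measured in the whole population.

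### 2.1 Calibrated subgroups confine the overall AUPRC to an explicit region

A model with score $\mathsf s$ is *group-calibrated* if $\mathbb E[\mathsf y\mid \mathsf s,\mathsf a]=\mathsf s$. For $m\in[0,1]$, define

$$\Phi(m)=\inf_{0<\theta<\pi/2}\left\{2m\sin^2\theta+e^{-2\theta\tan\theta}\right\}.\tag{1}$$

**Theorem 1.** *For group-calibrated models, the following hold.*

1. *$m\le \mathrm{AUPRC}\le\Phi(m)$.*
2. *The closure of the set of attainable pairs $(m,\mathrm{AUPRC})$ is $\{(m,A):0\le m\le A\le\Phi(m)\}$. In particular, the bounds $\mathrm{AUPRC}\le 2m$ and $\mathrm{AUPRC}\le m+e^{-\pi/2}$ hold with optimal constants.*
3. *At a fixed prevalence $p\in(0,1)$, the closure is $\{(m,A):p\le m\le A\le\Phi_p(m)\}$, with $\Phi_p$ given in (5). For $0<m<1$, we have $\Phi_p(m)=\Phi(m)$ whenever $p\le e^{-2\theta\tan\theta}$ at a minimizer $\theta$ of (1).*

The proof is in Appendix B. It compares both quantities with the mean score of a positive. That score is at most $m$, and it also controls the overall AUPRC through a sharp Hardy-type inequality for functions bounded by one.

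The theorem limits how far overall and per-group model comparisons can disagree.

**Corollary 1.** *Let $f$ and $g$ be group-calibrated on the same population, with $\mathrm{AUPRC}_k(f)\ge\mathrm{AUPRC}_k(g)$ for all $k$. Then*

$$\mathrm{AUPRC}(g)\le\Phi(\mathrm{AUPRC}(f)).$$

*For every $x\in(0,1)$, there are such models with $(\mathrm{AUPRC}(f),\mathrm{AUPRC}(g))$ arbitrarily close to $(x,\Phi(x))$.*

### 2.2 Without calibration, the factor is four

Now consider a finite dataset with distinct scores. Write each group as a list of labels in descending order of score.

**Definition 2.1.** A *merge* of the lists is an ordering of all samples that preserves the order within each list.

Merges are the rankings reachable by applying a strictly increasing transformation to each group's scores. They all share the same $m$. Any two are connected by adjacent swaps between groups, and such a swap affects AUPRC only if it creates or corrects a cross-group mistake.

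**Theorem 2.** *Every merge satisfies $\mathrm{AUPRC}<4m$, and no smaller constant is valid. Moreover, some merge gives every positive at least its within-group precision, and hence has $\mathrm{AUPRC}\ge m$.*

The proof is in Appendix C. One factor of two comes from replacing each list by its convex hull, and the other comes from pooling. A single family of examples makes both steps tight.

### 2.3 The best merge is easy for AUROC and hard for AUPRC

Maximizing AUROC over merges means minimizing the sum of the ranks of the positives. This is a classical scheduling problem with chain constraints [2]. Its solution cuts each list into the segments of its ROC convex hull and sorts the segments by positive rate. This amounts to isotonic calibration within each group [3].

**Theorem 3.** *Let the input be lists of total length $n$, written out label by label.*

1. *Deciding whether some merge has AUPRC at least a given rational number is NP-complete. This remains true when every group's prevalence is below any fixed positive constant. Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial-time approximation scheme.*
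2. *For $0<\varepsilon\le1/2$, a merge with at least $1-\varepsilon$ times the optimal AUPRC can be found in time $n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

The proof is in Appendix D. The reduction uses blocks of $a$ negatives followed by $a+1$ positives, placed among lists of positive rate $1/2$. The surplus positive draws such a block toward the top, while its leading negatives push it down. Under AUPRC these effects balance at a rank that we can choose through $a$. The remaining lists must then be packed exactly into the gaps between blocks.

## 3 Worked Examples

**The size of the region.** The table gives four points on the upper boundary in Theorem 1.

| Minimizer $\theta$ | $3\pi/8$ | $\pi/3$ | $\pi/4$ | $\pi/6$ |
|---|---|---|---|---|
| Subgroup mean $m$ | 0.050 | 0.182 | 0.534 | 0.805 |
| Ceiling $\Phi(m)$ | 0.089 | 0.299 | 0.742 | 0.949 |

**Two groups already produce a large gap.** Take groups with sizes in ratio $1:8$ and constant calibrated scores $1$ and $1/4$. Then $m=1/2$, while

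$$\mathrm{AUPRC}=\frac13\left(1+\frac14\int_0^8\frac{1+v/4}{1+v}\,dv\right)=\frac12+\frac{\log 9}{16}\approx0.637 .$$

**Subgroup AUROCs alone give no ceiling.** Take groups with sizes in ratio $\delta:1$ and constant calibrated scores $\delta$ and $\delta^3$. Each has AUROC $1/2$. As $\delta\to0$, almost all positives lie in the first group and almost all negatives in the second, so the overall AUROC tends to $1$.

**The best order of two groups can depend on a third.** Consider the lists $0001111$ and $01$. Placing the longer list first gives 16 misordered pairs and AUPRC $0.455$. Placing it second gives 17 misordered pairs and AUPRC $0.463$. The two metrics therefore prefer opposite orders.

Now put a third group of $M$ positives on top. The total shortfall of the precisions from $1$ becomes $(\text{misordered pairs})/M+O(M^{-2})$. For large $M$, AUPRC reverses its preference between the first two groups.

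## 4 What Should One Conclude from Subgroup AUPRCs?

**When comparing models, report $m$ beside the overall value.** Calibration does not make an overall gain evidence of a gain in any group. At every prevalence below $e^{-\pi/2}$, cross-group comparisons can place the overall value almost $0.208$ above $m$.

**When auditing a model, compare its AUPRC with $[m,\Phi(m)]$.** A population AUPRC outside this interval rules out group calibration, even after a common increasing transformation of the scores. The check uses only the reported AUPRCs and each group's share of positives.

**When post-processing by group, do not assume that the AUROC-optimal merge is AUPRC-optimal.** Theorem 3 supplies an approximation guarantee. Theorem 2 supplies a fast merge under which pooling lowers no positive's precision.

## 5 Literature Review: Overall and Per-Group Ranking Metrics

The setting and the notion of a mistake come from [1]. Our proofs do not use its Theorem 2, whose monotonicity assertion needs an additional hypothesis. In the list $00001101$, correcting the upper mistake adds $1/20$ to the sum of precisions, while correcting the lower one adds the larger amount $3/56$.

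Kallus and Zhou [4] decompose AUROC into within-group and cross-group terms. Movahhedrad et al. [5] show that deciding AUROC dominance over all population mixtures is coNP-hard. Pic et al. [6] show that aggregation can fail to preserve dominance of precision-recall curves, and give sufficient conditions for preserving it. Ramzi et al. [7] bound the amount by which batch-averaged AUPRC can overstate the pooled value. To our knowledge, the upper bounds in Theorems 1 and 2 and the exact reversal size in Corollary 1 are new. The lower bounds are elementary, and we claim no priority for them. The one in Theorem 2 uses Lawler's backward greedy rule [8].

Order-preserving merges with known labels were used as a benchmark in multilingual retrieval by Chen [9]. The closest work to Theorem 3 is by Psomas et al. [10], who study the best global average precision compatible with given per-query rankings. They use a rule based on segment densities, and find on small instances that it is usually, but not always, optimal. Theorem 3 shows that no polynomial-time rule is always optimal unless $\mathrm P=\mathrm{NP}$. Our approximation scheme adapts the separation of scales that Sitters [11] used for latency problems.

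Lemma 1 uses the Bellman function method. Without the constraint $\eta\le1$, the corresponding extremal problem was solved by Melas [12]; see [13] for its Hardy operator form. The harmonic-mean inequality in Appendix C is due to Knopp [14].

## 6 Limitations and Future Works

Our extremal examples use a growing number of groups. The bounds hold for two groups, but we have not determined the best constants in that case. Theorem 1 concerns population values under exact calibration, so an audit based on it must allow for sampling error. A subgroup's AUPRC also reflects its prevalence, so a large $m$ need not indicate good discrimination within groups. Finally, the hardness result needs the number of groups to be part of the input, and the approximation scheme is too slow for practical use.

## 7 Conclusion

Cross-group comparisons can raise AUPRC above its subgroup mean by a factor of at most two for calibrated models and at most four in general. Both constants are optimal, and in the calibrated case the whole attainable region is explicit. Extracting the full gain from fixed subgroup rankings is NP-hard, which is a computational difference between AUPRC and AUROC.

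## A Notation

**Populations.** Let $p=\Pr(\mathsf y=1)>0$. Ties in score are broken by an independent uniform variable. Rescale the population to have mass $1/p$, so that the positives have mass $1$. Let $T(u)$ be the mass of positives in the top-scoring portion of mass $u$. Put $\eta=T'$, and let $P(u)=T(u)/u$ be the precision. Then

$$\mathrm{AUPRC}=\int_0^{1/p}\eta(u)P(u)\,du .$$

For atomless scores this agrees with the definition in [1]. The same definition within group $k$ gives $\mathrm{AUPRC}_k$. Groups without positives have weight zero and are ignored in comparisons.

Under group calibration, $\eta(u)$ is the score at position $u$. Hence $\eta$ and $P$ are nonincreasing and $P\ge\eta$. The same holds within each group.

**Lists.** For labels $y_1,\dots,y_n$ in descending order of score, put $T_r=y_1+\dots+y_r$, with $T_r=T_n$ for $r>n$. We assume that the dataset contains a positive. Define

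$$G=\sum_{r=1}^n \frac{y_rT_r}{r},\qquad \mathrm{AUPRC}=\frac{G}{T_n},\qquad m=\frac{\sum_kG_k}{T_n},$$

where $G_k$ is the value of $G$ for list $k$. With $\varphi(T)=T(T+1)/2$, we have $y_rT_r=\varphi(T_r)-\varphi(T_{r-1})$. Summation by parts gives

$$G=\sum_{r\ge1}\frac{\varphi(T_r)}{r(r+1)}=\int_1^\infty\frac{\varphi(T_{\lfloor u\rfloor})}{u^2}\,du.\tag{2}$$

An exponent on a word denotes repetition.

## B Proof of Theorem 1 and Corollary 1

Fix $\lambda>0$ and let $D(x)=x^2-x+1/(2\lambda)$. If $\lambda\ge2$, let $x_0\in[1/2,1)$ be the largest root of $D$. Otherwise let $x_0=0$. Define

$$I(\rho)=\int_\rho^1\frac{1-x}{D(x)}\,dx\quad(x_0<\rho\le1),\qquad p_\lambda=e^{-I(x_0+)}.$$

For $\lambda\ge2$ the integral diverges at $x_0$, so $p_\lambda=0$. For $\lambda=2\sin^2\theta<2$, we have $D(x)=(x-\frac12)^2+\frac14\cot^2\theta$. The symmetry $x\mapsto1-x$ then gives

$$I(0+)=\frac12\int_0^1\frac{dx}{D(x)}=2\theta\tan\theta,\qquad p_\lambda=e^{-2\theta\tan\theta}.\tag{3}$$

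For $p_\lambda<v\le1$, define $\rho(v)$ by $I(\rho(v))=\log(1/v)$. For $0<v\le p_\lambda$, set $\rho(v)=0$. The function $\rho$ is continuous and nondecreasing, and it equals $1$ only at $v=1$. On $(p_\lambda,1)$ it satisfies $v(1-\rho)\rho'=D(\rho)$. Set

$$\kappa_\lambda(v)=\begin{cases}v\,[1-2\lambda\rho(v)+\lambda\rho(v)^2],&v>p_\lambda,\\ p_\lambda,&v\le p_\lambda.\end{cases}$$

On $(p_\lambda,1)$,

$$\kappa_\lambda'=1-2\lambda\rho+\lambda\rho^2-2\lambda D(\rho)=-\lambda\rho^2.\tag{4}$$

Thus $\kappa_\lambda$ is $C^1$ and nonincreasing on $(0,1]$, and $\kappa_\lambda\le p_\lambda$ when $\lambda<2$. The function in part 3 of the theorem is

$$\Phi_p(m)=\inf_{\lambda>0}\{\lambda m+\kappa_\lambda(p)\}.\tag{5}$$

By (3), $\Phi_p\le\Phi$.

The case $p=1$ is trivial, so fix $p<1$. Let $\mathcal H_p$ be the set of nonincreasing functions $\eta:(0,1/p)\to[0,1]$ with integral $1$, identified up to null sets. Write $A(\eta)=\int\eta P$ and $Q(\eta)=\int\eta^2$.

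**Lemma 1.** *The maximum of $A-\lambda Q$ over $\mathcal H_p$ is $\kappa_\lambda(p)$, and it is attained at a unique $\eta_\lambda$.*

*Proof.* The function $V(u)=T(u)\kappa_\lambda(P(u))$ is locally Lipschitz, with $V(0+)=0$ and $V(1/p)=\kappa_\lambda(p)$. Since $uP'=\eta-P$, almost everywhere

$$V'=\eta\,\kappa_\lambda(P)+P\kappa_\lambda'(P)(\eta-P).$$

Where $P>p_\lambda$, equation (4) turns this into

$$V'=\eta P-\lambda\eta^2+\lambda\big(\eta-P\rho(P)\big)^2 .$$

Where $P\le p_\lambda$, we have $V'=\eta p_\lambda$. In both cases $V'\ge\eta P-\lambda\eta^2$, with equality exactly when $\eta=P\rho(P)$. Integrating proves $A-\lambda Q\le\kappa_\lambda(p)$.

Equality therefore means $uP'=-P(1-\rho(P))$, with $P(1/p)=p$. Separating variables gives

$$\int_p^{P(u)}\frac{dv}{v(1-\rho(v))}=\log\frac1{pu}$$

as $u$ decreases from $1/p$, until $P$ reaches $1$. Monotonicity forces $P=1$ for all smaller $u$. This determines $P$ uniquely. For this $P$, the function $\eta_\lambda=(uP)'=P\rho(P)$ is nonincreasing, takes values in $[0,1]$, and has integral $1$. ∎

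**Lemma 2.** *If $\eta\in\mathcal H_p$ and $Q(\eta)\le x\le A(\eta)$, then $(x,A(\eta))$ is a limit of attainable pairs at prevalence $p$.*

*Proof.* Draw $u$ uniformly from $(0,1/p)$, set $\mathsf s=\eta(u)$, and draw $\mathsf y\sim\mathrm{Bernoulli}(\mathsf s)$. Then $\mathbb E[\mathsf s\mid\mathsf y=1]=Q(\eta)$.

Form groups by cutting the score range into $K$ intervals of length $1/K$. The model is group-calibrated. Each sample's within-group precision lies in $[\mathsf s,\mathsf s+1/K]$, so $m\to Q(\eta)$ as $K\to\infty$.

Next, move each sample independently with probability $t$ into one additional group. This preserves calibration and the overall AUPRC, and it replaces $m$ by $(1-t)m+tA(\eta)$. ∎

*Proof of Theorem 1.*

**Part 1.** Within-group precision is at least the score, so $m\ge Q(\eta)$. Also $Q(\eta)-p=\int(\eta-p)^2\ge0$. Lemma 1 now gives

$$m\ge p,\qquad \mathrm{AUPRC}\le\Phi_p(m)\le\Phi(m).$$

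For the lower bound, fix $x\in(0,1)$. Let $E$ be the set of samples with within-group precision at least $x$. Suppose it has mass $u>0$, of which $r$ is positive. In each group, $E$ is a top segment with positive rate at least $x$, so $r\ge xu$.

By group calibration, $r$ is the integral of the score over $E$, and hence $r\le T(u)$. It follows that $P\ge x$ on $(0,u]$, a segment containing positive mass at least $r$. So the positives with overall precision at least $x$ have at least as much mass as those with within-group precision at least $x$. Integrating over $x$ gives $\mathrm{AUPRC}\ge m$.

**Part 2.** Fix $m\in(0,1)$. As $\theta\to0$, the expression in (1) approaches $1$ from below. As $\theta\to\pi/2$, it approaches $2m$ from below. It therefore has an interior minimizer $\theta$.

Take $\lambda=2\sin^2\theta$ and any $p\le p_\lambda$. By Lemma 1, for every $\vartheta\in(0,\pi/2)$,

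$$A(\eta_\lambda)\le2Q(\eta_\lambda)\sin^2\vartheta+e^{-2\vartheta\tan\vartheta},$$

with equality at $\vartheta=\theta$. So $\theta$ is a critical point both of this expression and of the one in (1). Subtracting the derivatives gives $Q(\eta_\lambda)=m$, and then $A(\eta_\lambda)=\Phi(m)$. This also proves that $\Phi_p(m)=\Phi(m)$ for these $p$.

By Lemma 2, the closure contains the segment $[m,\Phi(m)]\times\{\Phi(m)\}$. The function $\Phi$ is concave and nondecreasing, with $m\le\Phi(m)\le\min(2m,1)$. It is therefore continuous from $[0,1]$ onto $[0,1]$, and these segments and their limits fill the stated region.

The choice $\theta=\pi/4$ gives the additive bound. It is sharp because $A(\eta_1)-Q(\eta_1)=e^{-\pi/2}$ whenever $p\le e^{-\pi/2}$. For the multiplicative bound, every $\theta_0\in(0,\pi/2)$ satisfies

$$\Phi(m)\ge\min\{e^{-2\theta_0\tan\theta_0},\,2m\sin^2\theta_0\}.$$

Hence $\Phi(m)/m\to2$ as $m\to0$.

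**Part 3.** The stated region is closed, and the proof of part 1 shows that it contains all attainable pairs.

By Helly's selection theorem, $\mathcal H_p$ is compact in $L^1$. Both $A$ and $Q$ are continuous on it by dominated convergence. The unique maximizer $\eta_\lambda$ therefore depends continuously on $\lambda$.

Comparison with $\eta=\mathbf 1_{(0,1)}$ gives $A(\eta_\lambda)\ge1-\lambda$. Comparison with $\eta\equiv p$ gives $\int(\eta_\lambda-p)^2\le1/\lambda$. So $A(\eta_\lambda)$ takes every value in $(p,1)$.

Given $(m,A)$ in the region with $p<A<1$, choose $\lambda$ with $A(\eta_\lambda)=A$. Then

$$\lambda Q(\eta_\lambda)+\kappa_\lambda(p)=A\le\lambda m+\kappa_\lambda(p).$$

Thus $Q(\eta_\lambda)\le m\le A$, and Lemma 2 applies. Points of the region with $A\in\{p,1\}$ are limits of these points. ∎

*Proof of Corollary 1.* Since $\Phi$ is nondecreasing,

$$\mathrm{AUPRC}(g)\le\Phi(m(g))\le\Phi(m(f))\le\Phi(\mathrm{AUPRC}(f)).$$

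For sharpness, choose $g$ with $(m(g),\mathrm{AUPRC}(g))$ near $(x,\Phi(x))$, and write $m=m(g)$. Mark each positive of group $k$ independently with probability $\mathrm{AUPRC}_k(g)$, and include the mark as a feature.

Fix a small $\delta>0$. To every group that has unmarked positives, add negatives with $g$-score $0$ until its unmarked part has positive rate $\delta$. This preserves the calibration of $g$ and all its AUPRCs.

Let $f$ give score $1$ to marked samples, $\delta$ to the unmarked samples of these groups, and $0$ to the rest. Then $f$ is group-calibrated and $\mathrm{AUPRC}_k(f)\ge\mathrm{AUPRC}_k(g)$. As $\delta\to0$,

$$\mathrm{AUPRC}(f)=m+\int_0^{1-m}\frac{m+v}{m+v/\delta}\,dv\longrightarrow m.\qquad∎$$

## C Proof of Theorem 2

**Lemma 3** (Knopp [14]). *For positive numbers $e_j$, we have $\sum_j j/(e_1+\dots+e_j)\le2\sum_j1/e_j$.*

*Proof.* Cauchy–Schwarz gives $(j(j+1)/2)^2\le(\sum_{i\le j}e_i)(\sum_{i\le j}i^2/e_i)$. Hence

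$$\frac{j}{e_1+\dots+e_j}\le\frac{4}{j(j+1)^2}\sum_{i\le j}\frac{i^2}{e_i}\le2\left(\frac1{j^2}-\frac1{(j+1)^2}\right)\sum_{i\le j}\frac{i^2}{e_i}.$$

Sum over $j$ and telescope. ∎

*Proof of Theorem 2.* Let $R^k_j$ be the rank of the $j$th positive within list $k$, with $R^k_0=0$.

**Upper bound.** Let $0<d_1\le d_2\le\cdots$ be the increments of the greatest convex minorant of $j\mapsto R^k_j$. Consider a maximal linear piece $(i,i']$ of slope $d$. The minorant touches at $i'$, so $R^k_{i'}=d_1+\dots+d_{i'}\le i'd$. Therefore

$$\sum_{j=i+1}^{i'}\frac j{R^k_j}\ge\frac{(i'-i)(i+i'+1)}{2i'd}>\frac{i'-i}{2d}.$$

Summing over the pieces gives $\sum_j1/d_j<2G_k$ for each list that contains a positive.

Attach $d_j$ to the $j$th positive of the list, and do this for every list. In a merge, let $e_1,e_2,\dots$ be the attached numbers in merged order. If the first $j$ positives include $j_k$ from list $k$, then the $j$th positive has rank at least $\sum_kR^k_{j_k}\ge e_1+\dots+e_j$. By Lemma 3,

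$$G\le2\sum_j1/e_j<4\sum_kG_k.$$

**Sharpness.** Let list $k$ be $0^{(Lk-1)b}1^b$ for $k=1,\dots,K$, and concatenate the lists in this order. Then

$$\lim_{L\to\infty}L\sum_kG_k=\frac{b+1}2\sum_{k\le K}\frac1k,\qquad \lim_{L\to\infty}LG\ge b\sum_{k\le K}\frac{2k-1}{k(k+1)}.$$

The ratio of the second right-hand side to the first tends to $4b/(b+1)$ as $K\to\infty$. Now let $b\to\infty$.

**Lower bound.** Put all trailing negatives at the bottom. Cut the remainder of each list after every positive, and fill the merge from the bottom upward.

Suppose $j_k$ positives of list $k$ remain. Among lists with $j_k>0$, choose one that minimizes $j_k/R^k_{j_k}$, and place its last remaining piece. The positive in that piece has overall precision $\sum_kj_k/\sum_kR^k_{j_k}$. This is at least the minimum ratio, which is its within-group precision. ∎

## D Proof of Theorem 3

### D.1 Hardness

Cut a list wherever a $1$ is followed by a $0$, and call the pieces *runs*.

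**Lemma 4.** *Suppose every list ends in $1$, and one list begins with the run $1^M$. Then some optimal merge starts with this run and keeps every run contiguous.*

*Proof.* Moving a $1$ earlier or a $0$ later decreases no $T_r$, so by (2) it does not decrease $G$. First move $1^M$ to the front. Then treat the other runs one at a time. Move the run's zeros to just before its first $1$, and its remaining ones to just after that $1$. This preserves the order in every list and breaks no run that is already contiguous. ∎

We call merges of this form *tidy*.

**Construction.** Membership in NP is clear. We reduce from 3-Partition, which is NP-complete with numbers written in unary [15]. An instance consists of integers $z_1,\dots,z_{3q}\in(B/4,B/2)$ with sum $qB$. It asks whether they can be split into $q$ sets, each of sum $B$.

For $j=1,\dots,q-1$, choose a positive integer $b_j$ such that

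$$\xi_j:=\frac{54b_j-58}{21}=4jB+2j-1+e_j,\qquad |e_j|\le\frac97 .$$

This is possible because consecutive values of $\xi_j$ differ by $18/7$. Let $N$ be a large even integer, and put $M=3N^2/2$ and $a_j=N+b_j$. The lists are:

- one list $1^MW_1\cdots W_{q-1}$, where $W_j=0^{a_j}1^{a_j+1}$ is the $j$th *marker*;
- for each $i$, a *filler* $0(01)^{2Nz_i-1}1$, of length $4Nz_i$.

The *depth* of a filler is the number of its zeros placed so far minus the number of its ones placed so far. It is $1$ or $2$ while the filler is partly placed, and $0$ otherwise.

Below, $O^*$ hides factors bounded by a fixed polynomial in $qB$, uniformly over tidy merges. The relation $\simeq$ means equality up to $O^*(1/N)$ and a term independent of the tidy merge.

**Expanding the objective.** Put $h_r=2T_r-r$. Then $8\varphi(T_r)=r(r+2)+2(r+1)h_r+h_r^2$. For $r=M+t$, write $h_r=M+\gamma_t$. Both $t\le n-M$ and $|\gamma_t|$ are $O^*(N)$. By (2),

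$$4MG\simeq\sum_{t=1}^{n-M}\left[\left(\frac Mr+\frac{M^2}{r(r+1)}\right)\gamma_t+\frac{M}{2r(r+1)}\gamma_t^2\right].$$

The two coefficients equal $\alpha_t+O^*(N^{-3})$ and $\beta_t+O^*(N^{-4})$, where

$$\alpha_t=2-\frac{3t+1}M+\frac{4t^2}{M^2},\qquad\beta_t=\frac1{2M}-\frac t{M^2}.$$

Hence $4MG\simeq\sum_t(\alpha_t\gamma_t+\beta_t\gamma_t^2)$.

Decompose $\gamma_t=\mu_t-d_t-o_t$, with all three terms evaluated after step $t$:

- $\mu_t$ is the number of ones minus the number of zeros placed from the markers;
- $d_t$ is the depth of the filler that supplies step $t$, or $0$ if a marker supplies it;
- $o_t$ is the total depth of all other fillers.

Let $\Omega=\sum_to_t\ge0$. We have $d_t\le2$ and $o_t\le6q$. Since markers are contiguous, $0\le\mu_t\le q$ whenever $d_t\ne0$. Expanding the square therefore gives

$$4MG\simeq\sum_t\alpha_t\mu_t+\sum_t\beta_t\mu_t^2-\sum_t\alpha_td_t-\big(2+O^*(1/N)\big)\Omega.\tag{6}$$

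Let $c_j$ be the step at which the last zero of $W_j$ is placed, and put $x_j=c_j/N$. With $\Delta_j(t)=\max(a_j-|t-c_j|,0)$,

$$\mu_t=\sum_j\big(\mathbf 1[t>c_j+a_j]-\Delta_j(t)\big).$$

Each $\Delta_j$ is symmetric about $c_j$, with $\sum_t\Delta_j=a_j^2$ and $\sum_t\Delta_j^2=(2a_j^3+a_j)/3$.

*First sum in (6).* Marker $j$ contributes

$$-\sum_t\alpha_t\Delta_j(t)\simeq\frac{3a_j^2c_j}M-\frac{4a_j^2c_j^2}{M^2}\simeq2c_j+4b_jx_j-\frac{16}9x_j^2$$

and

$$\sum_{t>c_j+a_j}\alpha_t\simeq-2c_j+\frac{3(c_j+a_j)^2}{2M}\simeq-2c_j+x_j^2+2x_j .$$

*Second sum.* We have $\mu_t^2=\sum_j\big(\Delta_j^2-2(j-1)\Delta_j\big)+O^*(1)$, and $\sum_t\beta_t\Delta_j(t)\simeq0$. Hence

$$\sum_t\beta_t\mu_t^2\simeq-\sum_j\frac{(2a_j^3+a_j)c_j}{3M^2}\simeq-\frac8{27}\sum_jx_j .$$

*Third sum.* The total $\sum_td_t$ does not depend on the merge, so $-\sum_t\alpha_td_t\simeq\frac3M\sum_ttd_t$. An interior filler run $01$ at steps $t,t+1$ has depths $2,1$. It contributes $\frac32(t+(t+1))-\frac12$ to $\sum_ttd_t$. There are only $6q$ other filler runs, each of length $3$. Thus

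$$\sum_ttd_t=\frac32\sum_{\text{filler steps}}t+O^*(N).$$

The sum of all steps is fixed, and the steps of $W_j$ sum to $(2a_j+1)(c_j+1)=2Nc_j+O^*(N)$. Therefore

$$-\sum_t\alpha_td_t\simeq-\frac{9N}M\sum_jc_j=-6\sum_jx_j .$$

The terms for marker $j$ add up to $-\frac79x_j^2+(4b_j-\frac{116}{27})x_j$. Completing the square, we find a constant $C$ such that every tidy merge satisfies

$$4MG=C-\frac79\sum_j\big[(x_j-\xi_j)^2-e_j^2\big]-\big(2+O^*(1/N)\big)\Omega+O^*(1/N).\tag{7}$$

**Reading off the partition.** Suppose first that no marker lies inside a filler. Let $jB+\delta_j$ be the sum of the $z_i$ whose fillers precede $W_j$, so that $\delta_j$ is an integer. Then $x_j=4(jB+\delta_j)+2j-1+O^*(1/N)$, and (7) becomes

$$4MG=C-\frac{56}9\sum_j\delta_j(2\delta_j-e_j)-\big(2+O^*(1/N)\big)\Omega+O^*(1/N).\tag{8}$$

Since $|e_j|\le9/7$, every nonzero $\delta_j$ costs at least $40/9$.

Choose $N\ge q+3$, polynomial in $qB$, so large that the final errors in (7) and (8) are at most $1/2$ in absolute value and the coefficient $2+O^*(1/N)$ is at least $1$. There are three cases.

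- If a partition exists, concatenate its sets of fillers with one marker between consecutive sets. Then $\Omega=0$ and all $\delta_j=0$, so $4MG\ge C-\frac12$.
- If no partition exists and no marker lies inside a filler, some $\delta_j$ is nonzero. Then $4MG<C-3$.
- If a marker lies inside a filler, then $\Omega\ge2N$. By (7), $4MG\le C+\frac97q-2N+\frac12<C-3$.

Now place the marker list first and concatenate the fillers after it. This merge has $\Omega=0$ and $\delta_j=-jB$. Evaluating $G$ on it and using (8) gives, in polynomial time, a rational $\widehat C$ with $|\widehat C-C|\le\frac12$. By Lemma 4, a partition exists if and only if some merge has $4MG\ge\widehat C-2$.

The lists have polynomial length, so the decision problem is NP-complete. Since $G\le n$, the relative gap between the two cases is at least $1/(2Mn)$. This excludes a fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

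Finally, appending zeros to the lists does not change the optimum, because they can all be placed last. This lowers every group's prevalence below any fixed positive constant. ∎

### D.2 Approximation scheme

Let $\varepsilon=1/k$ for an integer $k\ge2$, and put $u_i=(1+\varepsilon)^i$. By (2), an optimal merge, with value $G^*$ and counts $T^*$, satisfies

$$G^*\le\varepsilon\sum_{i\ge1}\frac{\varphi(T^*_{\lfloor u_i\rfloor})}{u_i}.\tag{9}$$

Let $\ell=O(k\log k)$ be the least integer with $(1+\varepsilon)^\ell\ge k+1$. Cut the indices into bands of length $\ell$ and delete every $k$th band. We try all $k$ offsets. One of them retains at least a fraction $1-\varepsilon$ of the sum in (9). The retained indices form *windows* of fewer than $k\ell$ consecutive indices.

A *selection* $S$ consists of one prefix from each list. Write $|S|$ for its size and $T(S)$ for its number of positives. For each window separately, find nested selections $S_i$ with $|S_i|\le u_i$ that maximize $\sum_i\varphi(T(S_i))/u_i$. The prefixes of the optimal merge are feasible, so the maximum is at least their value.

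To solve a window, process the lists one at a time and record the reachable vectors $(|S_i|,T(S_i))_i$. There are at most $(n+1)^{2k\ell}$ vectors, and each list offers at most $(n+1)^{k\ell}$ choices of nested prefixes. When $u_i\ge n$ we may select everything, so only $O(k\log n)$ indices need treatment. The total time is $n^{O(k^2\log k)}$.

For a retained index $i$, let $U_i$ be the union of the $S_{i'}$ over all retained $i'\le i$. This is the union of $S_i$ with the last selection of each earlier window. Windows are separated by $\ell$ indices, so

$$|U_i|\le u_i\sum_{j\ge0}(k+1)^{-j}=u_{i+1}.$$

The $U_i$ are nested selections, so some merge has all of them as prefixes. In this merge, $T_{\lfloor u\rfloor}\ge T(S_i)$ for $u\in[u_{i+1},u_{i+2}]$. By (2) and (9),

$$G\ge\frac{\varepsilon}{(1+\varepsilon)^2}\sum_{i\text{ retained}}\frac{\varphi(T(S_i))}{u_i}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\,G^*\ge(1-3\varepsilon)G^* .$$

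Rescaling $\varepsilon$ completes the proof. ∎
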